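# On the Price of an Unknown Subspace in Covering Number Bounds for Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covering number bounds for low-rank weight matrices assume either that the column space is fixed in advance or that only the rank $r$ is bounded. We ask what it costs not to know the subspace. We show that it costs no more than specifying $2r-1$ output vectors at the target precision, whatever the ambient dimension. This is optimal for every output set of sufficiently large entropy, and it fails by an exponential factor when outputs are measured in $\ell_\infty$. For $\ell_1$-bounded inputs, we deduce the exact order of the metric entropy under both constraints for every mixed-norm ball $\ell_b(\ell_a)$ with $1\le a\le 2$. For Euclidean inputs, we show that the two dimensions in the usual parameter count can be replaced by the entropies of the outputs of $W$ and $W^\top$. This gives generalization error bounds for multi-layer Transformers that decay as $1/\sqrt n$ and involve neither the sequence length nor the embedding dimension explicitly.

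## I. Introduction

Many generalization bounds for Transformers are assembled from covering numbers of linear classes $x\mapsto Wx$, with $W\in\mathbb R^{k\times d}$. Edelman et al. [2] obtained norm-based bounds that grow logarithmically with the sequence length. Trauger and Tewari [3] removed this dependence by using covers that do not depend on the number of inputs.

Truong [1] brought rank into the analysis in two ways: by confining the columns of $W$ to a fixed $r$-dimensional subspace, and by requiring only $\operatorname{rank}(W)\le r$. The two cases are treated separately there. In each, the final estimate is the minimum of a parameter count, which uses the rank, and a sparsification bound, which uses the norm.

A rank constraint is a subspace constraint in which the subspace is unknown. It is therefore natural to ask how much entropy the subspace carries. Covering the Grassmannian [6] costs about $r(k-r)\log(1/\varepsilon)$, which brings back the dimension that norm-based bounds are meant to avoid. Rounding a basis avoids the dimension, but the rounding errors accumulate and force precision $\varepsilon/\sqrt r$ or finer. We show that neither loss is necessary.

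Our contributions are the following.

- For any bounded $K\subset\mathbb R^k$, we construct $N(K,\varepsilon)^{2r-1}$ subspaces of dimension less than $2r$ such that every $r$-dimensional section of $K$ is within $3\varepsilon$ of one of them. We prove a lower bound for every $K$ (Theorem 4), and show that the construction has no analogue in $\ell_\infty$ (Proposition 7).
- For mixed-norm balls and $\ell_1$-bounded inputs, we prove that the rank-$r$ class is, up to universal constants, no more complex than its subclasses with $r$ nonzero rows and with $r$ nonzero columns (Theorem 8). This gives matching upper and lower bounds at all scales for classes studied in [1], [3], and corrects an estimate stated in both papers.
- For Euclidean inputs, we prove a bound for arbitrary classes of rank-$r$ matrices that uses rank and norm information together (Theorem 11). We apply it to multi-layer Transformers (Theorem 14).

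Other entropy bounds for low-rank matrices include those of Candès and Plan [5] and the algebraic bounds of Zhang and Kileel [7], both of which count parameters. Foucart and Jacques [8] treat matrices that are low-rank and exactly bisparse. Sakai and Imaizumi [4] interpolate between rank and norm for Transformers by splitting the spectrum, and cover the low-rank part by a parameter count. Our results concern that low-rank part.

## II. Background

### A. Matrix Norms

We write $B_a^k$ for the unit ball of $\ell_a^k$, $P_V$ for the orthogonal projection onto $V$, and $\|W\|_{p\to q}$ for operator norms. If $W$ has columns $w_1,\dots,w_d$, then $\|W\|_{a,b}$ is the $\ell_b$ norm of $(\|w_j\|_a)_{j\le d}$. The letter $C$ and the symbols $\lesssim$ and $\asymp$ involve only universal constants.

### B. Covering Numbers

Let $N(A,\varepsilon,\|\cdot\|)$ be the least number of closed $\varepsilon$-balls, with arbitrary centres, that cover $A$. The norm is Euclidean when omitted. A set is *$\delta$-separated* if its mutual distances exceed $\delta$. We use three standard facts.

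**(F1)** In an $m$-dimensional normed space, a ball of radius $R$ contains at most $(1+2R/\delta)^m$ points at mutual distance at least $\delta$. It has a $\delta$-cover of at most that size with centres in the ball, and every $\delta$-cover has at least $(R/\delta)^m$ points.

**(F2)** A set $A$ has a $\delta$-separated subset of size at least $N(A,\delta)$, and no $2\delta$-separated subset of size greater than $N(A,\delta)$. Centres can be moved into $A$ by doubling the radius.

**(F3)** (Maurey [9].) If $\mathcal D$ consists of $D$ vectors of norm at most one and $K=B\operatorname{conv}(\pm\mathcal D)$, then $\log N(K,\varepsilon)\le 2B^2\varepsilon^{-2}\log(2D)$.

For a class $\mathcal F$ of maps into $\mathbb R^k$, let $\mathcal N_\infty(\mathcal F,\varepsilon,n)$ be the covering number in the metric $\max_{i\le n}\|f(x_i)-g(x_i)\|_2$, maximized over the inputs $x_1,\dots,x_n$.

Suppose $\mathcal F=\{x\mapsto Wx:W\in\mathcal W\}$. For inputs in $B_1^d$ and $n\ge d$, this number equals $N(\mathcal W,\varepsilon,\|\cdot\|_{2,\infty})$, because the standard basis is the worst sample [3, Lemma 3.2]. For inputs in $B_2^d$, it is at most $N(\mathcal W,\varepsilon,\|\cdot\|_{2\to2})$ for every $n$.

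### C. Rademacher Complexity

For a scalar class, let $\mathcal R_n(\mathcal F)=\frac1n\mathbb E\sup_{f}\sum_i\xi_if(x_i)$, where the $\xi_i$ are independent signs. This quantity controls the generalization gap for bounded Lipschitz losses. If $|f|\le1$ throughout $\mathcal F$, Dudley's inequality [10] gives

$$
\mathcal R_n(\mathcal F)\le\frac{C}{\sqrt n}\int_0^1\sqrt{\log\mathcal N_\infty(\mathcal F,\varepsilon,n)}\,d\varepsilon. \tag{1}
$$

### D. Self-Attention and Transformers

We use the architecture of [2], [3]. An input is a matrix $X\in\mathbb R^{T\times d}$ with rows in $B_2^d$, where $T$ is arbitrary. One layer is the map

$$
X\mapsto\Pi\Big(\sigma\big(\Pi(\operatorname{RowSoftmax}(XW_{QK}X^\top)XW_v)\big)W_c\Big).
$$

Here $\Pi$ projects each row onto $B_2^d$. The activation $\sigma$ acts entrywise, satisfies $\sigma(0)=0$, and is $L_\sigma$-Lipschitz with $L_\sigma\ge1$. We take all weight matrices to be $d\times d$. After $L$ layers, the output is $w^\top Y_{\texttt{[CLS]}}$, where $Y_{\texttt{[CLS]}}$ is a designated row.

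## III. Sharp Covering Number Bounds for Low-Rank Function Classes

### A. Fixed Subspace Constraints

Fix $1\le a\le2$ and put $h_m(\delta)=\log N(B_a^m,\delta)$. We first show that coordinate subspaces are essentially the worst fixed subspaces.

**Theorem 1.** *For every subspace $V\subset\mathbb R^k$ with $\dim V\le2r$ and every $\delta>0$,*

$$
\log N(P_VB_a^k,\,50\delta)\le50\,h_r(\delta).
$$

**Remark 2.** The proof, given in Appendix A, is Maurey's argument with step sizes set by the leverage scores of $V$. It is close in spirit to the estimates for convex hulls in [11].

### B. From Rank Constraints to Subspace Constraints

We need a lemma on maximal volume. This selection rule is classical [12]. The version with $r$ vectors and error factor $r+1$ appears in [13], and the benefit of selecting more than $r$ vectors is known from column subset selection [14]. We include the short proof.

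**Lemma 3.** *Let $U\subset\mathbb R^k$ be finite, with all its points within distance $\eta$ of a subspace $V$ of dimension at most $r$. Then some $2r-1$ or fewer points of $U$ span a subspace that is within $2\eta$ of every point of $U$.*

*Proof.* If $U$ spans at most $2r-1$ dimensions, take a basis. Otherwise, choose $2r-1$ points spanning a parallelepiped of maximal volume, and let $V'$ be their span.

Suppose $u\in U$ has distance $\rho>0$ from $V'$. Let $A$ have as columns the chosen points and $u$, and let $s_1\ge\dots\ge s_{2r}>0$ be its singular values. The distance $\rho_j$ from column $j$ to the span of the others equals the volume of all the columns divided by the volume of the others. By maximality, $\rho_j\ge\rho$. Since the diagonal entries of $(A^\top A)^{-1}$ are $\rho_j^{-2}$,

$$
\sum_js_j^{-2}\le2r/\rho^2 .
$$

By the Eckart–Young theorem, $\sum_{j>r}s_j^2\le\|A-P_VA\|_F^2\le2r\eta^2$. Cauchy–Schwarz now gives

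$$
r^2\le\sum_{j>r}s_j^2\sum_{j>r}s_j^{-2}\le 4r^2\eta^2/\rho^2 ,
$$

so $\rho\le2\eta$. ∎

The following theorem answers our question.

**Theorem 4.** *Let $K\subset RB_2^k$ be nonempty, and let $r\ge1$ and $\varepsilon>0$.*

*(i) There is a family $\mathcal G$ of at most $N(K,\varepsilon)^{2r-1}$ subspaces, each of dimension at most $2r-1$, with the following property. For every subspace $V$ with $\dim V\le r$ and every $\eta\ge0$, some $V'\in\mathcal G$ satisfies*

$$
\operatorname{dist}(v,V')\le2\eta+3\varepsilon\quad\text{for all }v\in K\text{ with }\operatorname{dist}(v,V)\le\eta .
$$

*(ii) Let $\mathcal G$ be any family of subspaces of dimension at most $m$ such that every section $K\cap V$ with $\dim V\le r$ is within $\varepsilon$ of one of its members. Then*

$$
\log|\mathcal G|\ge r\big(\log N(K,4\varepsilon)-m\log(1+R/\varepsilon)\big).
$$

**Remark 5.** The two parts match, up to constants in value and scale, once the entropy of $K$ is a large multiple of $r\log(1+R/\varepsilon)$. The parameter $\eta$ handles approximately low-rank matrices.

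For $K=B_1^k$, part (i) is a Maurey lemma for subspaces: an entire $r$-dimensional section is specified by $O(r\varepsilon^{-2}\log(2k))$ bits. The essential step is to round first and select afterwards, so that the selection takes the rounding errors into account.

*Proof.* (i) Fix a minimal $\varepsilon$-cover $\mathcal C$ of $K$, and let $\mathcal G$ consist of the spans of all $(2r-1)$-tuples from $\mathcal C$. Given $V$ and $\eta$, apply Lemma 3 to

$$
U=\{c\in\mathcal C:\operatorname{dist}(c,V)\le\eta+\varepsilon\}.
$$

The resulting subspace is contained in some $V'\in\mathcal G$. Each $v$ in the statement is within $\varepsilon$ of $U$, and hence within $\varepsilon+2(\eta+\varepsilon)$ of $V'$.

(ii) Take a $4\varepsilon$-separated subset of $K$ with $M\ge N(K,4\varepsilon)$ points. Those within $\varepsilon$ of a given $V'\in\mathcal G$ have $2\varepsilon$-separated projections onto $V'$. By (F1), there are at most $(1+R/\varepsilon)^m$ of them. Every $r$-tuple of the $M$ points lies in a section of dimension at most $r$. Therefore $M^r\le|\mathcal G|(1+R/\varepsilon)^{mr}$. ∎

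This reduces rank constraints to subspace constraints for any function class, linear or not.

**Corollary 6.** *Suppose that each $f\in\mathcal F$ takes values in $K\cap V_f$, where $V_f$ is a subspace of dimension at most $r$. Then, for every $n$,*

$$
\log\mathcal N_\infty(\mathcal F,4\varepsilon,n)\le(2r-1)\log N(K,\varepsilon)+\sup_{\dim V\le2r-1}\log\mathcal N_\infty(P_V\mathcal F,\varepsilon,n).
$$

*Proof.* By Theorem 4(i), each $f$ is uniformly within $3\varepsilon$ of $P_{V'}f$ for some $V'\in\mathcal G$. Take the union of $\varepsilon$-covers of the classes $P_{V'}\mathcal F$. ∎

The output norm matters. In $\ell_\infty$, the exponent in Theorem 4(i) would have to be exponential in $r$. The example uses the familiar low-rank approximations of the identity matrix [15].

**Proposition 7.** *Let $0<\delta\le1/8$ and $K=\bigcup_{i\le k}(e_i+\delta B_\infty^k)$, so that $N(K,\delta,\|\cdot\|_\infty)\le k$. Suppose that every section $K\cap V$ with $\dim V\le r$ is within $\ell_\infty$-distance $1/4$ of a member of a family $\mathcal G$ of subspaces of dimension at most $m$. Then*

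$$
\log|\mathcal G|\ge\lfloor e^{\delta^2r/4}\rfloor\,(\log k-m\log12).
$$

*Proof.* Put $s=\lfloor e^{\delta^2r/4}\rfloor$. By Hoeffding's inequality and a union bound, there are $s$ vectors in $\{\pm r^{-1/2}\}^r$ whose pairwise inner products have absolute value at most $\delta$. Their Gram matrix has rank at most $r$ and is entrywise within $\delta$ of the identity.

Given a set $I$ of at most $s$ indices, place a principal submatrix of this Gram matrix in the positions $I\times I$, with zeros elsewhere. The columns indexed by $I$ lie in a section of $K$ of dimension at most $r$. Hence some $V'\in\mathcal G$ is within $3/8$ of every $e_i$ with $i\in I$.

In any one subspace $V'$, such approximants have norm at most $11/8$ and mutual distances at least $1/4$. By (F1), $V'$ serves at most $12^m$ indices. Counting $s$-tuples of indices gives $k^s\le|\mathcal G|\,12^{ms}$. ∎

### C. Covering Numbers for $\ell_1$-Bounded Inputs

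Fix $1\le a\le2$, $1\le b\le\infty$ and $1\le r\le\min\{k,d\}$. In this subsection, all entropies of matrix classes are taken in the norm $\|\cdot\|_{2,\infty}$. Define:

- $H_{k,d}(\varepsilon)$, the log-covering number of $\{W\in\mathbb R^{k\times d}:\|W\|_{a,b}\le1\}$;
- $H^{\rm sub}(\varepsilon)$, the same quantity under the constraint $\operatorname{col}(W)\subset V$, maximized over subspaces $V$ of dimension $r$;
- $H^{\rm rank}(\varepsilon)$, the same quantity under the constraint $\operatorname{rank}(W)\le r$.

For general bounds $\|W\|_{a,b}\le B_w$ and $\|x\|_1\le B_x$, replace $\varepsilon$ by $\varepsilon/(B_wB_x)$.

**Theorem 8.** *For every $\varepsilon>0$,*

$$
H_{r,d}(\varepsilon)\le H^{\rm sub}(\varepsilon)\le C\,H_{r,d}(\varepsilon/C),
$$

$$
\max\{H_{r,d}(\varepsilon),H_{k,r}(\varepsilon)\}\le H^{\rm rank}(\varepsilon)\le C\big(H_{r,d}(\varepsilon/C)+H_{k,r}(\varepsilon/C)\big).
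$$

*The constant $C$ does not depend on $a,b,r,k,d$ or $\varepsilon$.*

*Proof.* The lower bounds come from matrices supported on the first $r$ rows or the first $r$ columns. For the upper bounds, let

$$
T_d=\{t\in(\varepsilon\mathbb Z_{\ge0})^d:\|t\|_b\le1\},\qquad
G_{k,d}(\varepsilon)=\log|T_d|+\max_{t\ge0,\ \|t\|_b\le1}\ \sum_{j\le d}h_k(\varepsilon/t_j),
$$

where terms with $t_j=0$ vanish.

*Step 1: rounding the column norms.* Given $W$ in the ball, put $t_j=\varepsilon\lfloor\|w_j\|_a/\varepsilon\rfloor$, and rescale $w_j$ to a vector $w_j'$ of $\ell_a$ norm $t_j$. Then $t\in T_d$. Also $w_j'\in\operatorname{col}(W)$, and $\|w_j-w_j'\|_2\le\varepsilon$ because $a\le2$. We claim that

$$
H_{k,d}(2\varepsilon)\le G_{k,d}(\varepsilon)\le2H_{k,d}(\varepsilon/3). \tag{2}
$$

The first inequality follows by recording $t$ and covering each $t_jB_a^k$ separately.

For the second, the matrices $e_1t^\top$ with $t\in T_d$ lie in the ball and have mutual distances at least $\varepsilon$. For any $t\ge0$ with $\|t\|_b\le1$, a product of $\varepsilon$-separated subsets of the sets $t_jB_a^k$ is an $\varepsilon$-separated subset of the ball. By (F2), each of the two terms of $G_{k,d}(\varepsilon)$ is at most $H_{k,d}(\varepsilon/3)$.

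*Step 2: a known subspace.* If $\dim V\le2r$, Theorem 1 covers $t_jP_VB_a^k$ at radius $50\varepsilon$ with log-size at most $50h_r(\varepsilon/t_j)$. Taking products over $j$ and the union over $t\in T_d$, we cover all the matrices $(P_Vw_j')_{j\le d}$ at radius $50\varepsilon$ with log-size at most $50G_{r,d}(\varepsilon)$. In particular,

$$
H^{\rm sub}(51\varepsilon)\le50\,G_{r,d}(\varepsilon).
$$

*Step 3: an unknown subspace.* For each $\tau\in\varepsilon\mathbb Z_{\ge0}$, fix a minimal $\varepsilon$-cover of $\tau B_a^k$, taking $\{0\}$ when $\tau=0$. Let $\hat w_j$ be a point of the cover of $t_jB_a^k$ within $\varepsilon$ of $w_j'$.

If $\operatorname{rank}(W)\le r$, Lemma 3 applies to the $\hat w_j$ with $\eta=\varepsilon$. Thus at most $2r-1$ of them span a subspace $V'$ that is within $3\varepsilon$ of every $w_j'$.

To count the possible $V'$, pad the list of selected pairs $(t_j,\hat w_j)$ with zeros to length $2r$, and split it into two lists of length $r$. In each list, the numbers $t_j$ form an element of $T_r$. Each list therefore has at most $e^{G_{k,r}(\varepsilon)}$ possible values. Applying Step 2 to every possible $V'$ gives

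$$
H^{\rm rank}(54\varepsilon)\le2G_{k,r}(\varepsilon)+50\,G_{r,d}(\varepsilon).
$$

Both upper bounds now follow from (2). ∎

The unconstrained quantities $H_{k,d}$ belong to the known theory of entropy numbers [16], [17]. We evaluate them for the two classes with $\ell_1$-bounded inputs in [1], [3]. Put

$$
\phi(m,u)=m\log(1+u/m)+u\log(1+m/u).
$$

**Corollary 9.** *There is a universal $\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*For the constraint $\|W\|_{2,1}\le1$,*

$$
H^{\rm sub}\asymp rd\log\Big(1+\frac1{d\varepsilon}\Big)+\frac{\log(1+d\varepsilon)}{\varepsilon},
\qquad
H^{\rm rank}\asymp H^{\rm sub}+kr\log\Big(1+\frac1{r\varepsilon}\Big). \tag{3}
$$

*For the constraint $\|W\|_{1,\infty}\le1$,*

$$
H^{\rm sub}\asymp d\,\phi(r,\varepsilon^{-2}),
\qquad
H^{\rm rank}\asymp H^{\rm sub}+r\,\phi(k,\varepsilon^{-2}). \tag{4}
$$

**Remark 10.** In (3), a rank constraint gives no saving at all until $\varepsilon$ falls below $1/r$. For $1/r\le\varepsilon\le\varepsilon_0$, the entropy is of order $(k+\log(1+d\varepsilon))/\varepsilon$. In (4), the subspace costs as much as $r$ arbitrary columns, and this cost is only logarithmic in $k$ at any fixed scale.

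The calculation is in Appendix B.

### D. Covering Numbers for Euclidean Inputs

Applying Theorem 4 to both $W$ and $W^\top$ gives a cover in the spectral norm. Such a cover is valid for any number of inputs.

**Theorem 11.** *Let $\mathcal W\subset\mathbb R^{k\times d}$ be any bounded set of matrices of rank at most $r$, and put*

$$
K=\bigcup_{W\in\mathcal W}WB_2^d,\qquad K'=\bigcup_{W\in\mathcal W}W^\top B_2^k .
$$

*Then*

$$
\log N(\mathcal W,9\varepsilon,\|\cdot\|_{2\to2})\le24\,r\big(\log N(K,\varepsilon)+\log N(K',\varepsilon)\big).
$$

**Remark 12.** When $K$ and $K'$ are Euclidean balls, this recovers the parameter count of [1, Thm. 8] up to a constant factor. It can also be read as a quantitative form of Palmer's theorem [18], by which a set of operators is totally bounded when it and its set of adjoints are collectively compact.

Both entropies are needed. If $\|W\|_{2\to2}\le S$ on $\mathcal W$, then (F1) and (F2) give

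$$
\log N(K,3\varepsilon)\le\log N(\mathcal W,\varepsilon,\|\cdot\|_{2\to2})+r\log(1+2S/\varepsilon),
$$

and the same holds for $K'$.

*Proof.* Write $h=\log N(K,\varepsilon)$ and $h'=\log N(K',\varepsilon)$. Theorem 4(i) provides families of at most $e^{2rh}$ and $e^{2rh'}$ subspaces. Each $W\in\mathcal W$ has a member $V$ of the first and a member $V'$ of the second with

$$
\|W-P_VW\|_{2\to2}\le3\varepsilon,\qquad\|W-WP_{V'}\|_{2\to2}\le3\varepsilon .
$$

Hence $W$ is within $6\varepsilon$ of $P_VWP_{V'}$. In fixed orthonormal bases of $V$ and $V'$, padded with zeros, the latter is a $2r\times2r$ matrix $A$. It remains to cover these matrices $A$ at radius $3\varepsilon$.

Project $WB_2^d\subset K$ onto the left singular directions of $W$ whose singular values exceed $\varepsilon$, and compare volumes. This gives $\sum_j\log_+(s_j(W)/\varepsilon)\le h$. The same inequality holds for $A$, since $s_j(A)\le s_j(W)$.

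For $\ell\ge1$, let $A_\ell$ be the part of the singular value decomposition of $A$ with singular values in $[2^\ell\varepsilon,2^{\ell+1}\varepsilon)$, and let $\rho_\ell$ be its rank. Then

$$
\Big\|A-\sum_\ell A_\ell\Big\|_{2\to2}\le2\varepsilon,\qquad\sum_\ell\ell\rho_\ell\le\frac h{\log2}.
$$

An integer $j\ge1$ has at most $2^{j-1}$ partitions. There are consequently at most $e^h$ possible sequences $(\rho_\ell)$.

Write $A_\ell$ as the product of a $2r\times\rho_\ell$ matrix of norm at most $1$ and a $\rho_\ell\times2r$ matrix of norm at most $2^{\ell+1}\varepsilon$. Cover each factor by (F1) at relative precision $4^{-\ell-1}$. This covers all possible $A_\ell$ at radius $2^{-\ell}\varepsilon$, using at most

$$
(1+8\cdot4^\ell)^{4r\rho_\ell}\le33^{4r\ell\rho_\ell}
$$

matrices. The radii sum to at most $\varepsilon$, and the log-sizes sum to at most $4rh\log_233\le21rh$. The total log-size is at most $2rh+2rh'+h+21rh\le24r(h+h')$. ∎

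For $K\subset\mathbb R^d$, let $\mathcal W_r(K)$ be the set of $d\times d$ matrices of rank at most $r$ such that $WB_2^d\subset K$ and $W^\top B_2^d\subset K$.

**Corollary 13.** *Let $K=B\operatorname{conv}(\pm\mathcal D)$, where $\mathcal D$ is a dictionary of $D$ vectors of norm at most one. Then*

$$
\log N(\mathcal W_r(K),\varepsilon,\|\cdot\|_{2\to2})\lesssim\frac{rB^2\log(2D)}{\varepsilon^2}. \tag{5}
$$

*Conversely, let $s,\ell\ge1$ be integers with $r\le s\ell\le d$, and let $\varepsilon=B/(4\sqrt s)$. There is a dictionary with $D\le s5^\ell$ for which the left side of (5) is at least $rs\ell\log2$.*

*Proof.* The upper bound follows from Theorem 11 and (F3).

For the converse, split the first $s\ell$ coordinates into $s$ blocks of size $\ell$. Let $\mathcal D$ be the union of $\frac12$-covers of the unit balls of the blocks, chosen as in (F1). The convex hull of each cover contains half of the corresponding ball. By Cauchy–Schwarz, $K$ contains $\frac{B}{2\sqrt s}B_2^{s\ell}=2\varepsilon B_2^{s\ell}$.

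Thus $\mathcal W_r(K)$ contains every matrix of spectral norm at most $2\varepsilon$ that is supported on the first $s\ell$ rows and first $r$ columns. Apply the lower bound in (F1). ∎

Taking $\ell\ge\log s$ shows that (5) is sharp, including the logarithm. Taking $r=s\ell$ shows that without a rank constraint the entropy can be of order $B^4\varepsilon^{-4}\log^2D$. Here a rank constraint changes the exponent of $\varepsilon$ in a dimension-free bound.

## IV. Generalization Error Bounds for Multi-Layer Transformers

Fix a bounded set $K\subset\mathbb R^d$ and $S\ge1$. Let $\mathcal T$ be the class of $L$-layer Transformers whose $3L$ weight matrices belong to $\mathcal W_r(K)$ and have spectral norm at most $S$, and whose readout vector $w$ belongs to $K\cap B_2^d$. Put $\kappa=5L_\sigma S^3$.

**Theorem 14.** *For every $n$, and for input sequences of arbitrary lengths,*

$$
\log\mathcal N_\infty(\mathcal T,\varepsilon,n)\le145\,Lr\log N\Big(K,\frac{\varepsilon}{24\kappa^L}\Big).
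$$

*If $K=B\operatorname{conv}(\pm\mathcal D)$ is as in Corollary 13, then*

$$
\mathcal R_n(\mathcal T)\lesssim\kappa^LB\log^{3/2}(2D)\sqrt{\frac{Lr}{n}} .
$$

*Proof.* Consider one layer with two sets of admissible weights that differ by at most $\beta$ in spectral norm. Suppose the corresponding input rows differ by at most $\eta$.

The logits then differ by at most $2S\eta+\beta$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$ [2, Cor. A.7], so the rows of the two attention outputs differ by at most

$$
2S(2S\eta+\beta)+S\eta+\beta\le5S^2\eta+3S\beta .
$$

Since $\Pi$ is $1$-Lipschitz with range in the unit ball, the rows of the layer outputs differ by at most

$$
L_\sigma S(5S^2\eta+3S\beta)+L_\sigma\beta\le\kappa(\eta+\beta).
$$

Starting from $\eta=0$ and using $\kappa\ge5$, the error after $L$ layers is at most $\frac54\kappa^L\beta$.

Let $h=\log N(K,\delta)$. By Theorem 11 and (F2), the admissible values of each weight matrix have an $18\delta$-cover with admissible centres and log-size at most $48rh$. The readout vector has a $\delta$-cover of log-size at most $h$. The total error is at most $\frac54\cdot18\kappa^L\delta+\delta\le24\kappa^L\delta$, and the total log-size is at most $(144Lr+1)h$. This proves the first claim.

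For the second, all outputs are bounded by one, so (1) gives

$$
\mathcal R_n(\mathcal T)\lesssim\kappa^L\sqrt{\frac{Lr}n}\int_0^B\sqrt{\log N(K,\delta)}\,d\delta .
$$

By (F3), the range $\delta\ge B/D$ contributes at most $CB\log^{3/2}(2D)$. The set $K$ spans at most $D$ dimensions, so (F1) gives $\log N(K,\delta)\le D\log(3B/\delta)$ for $\delta\le B$. The range $\delta\le B/D$ therefore contributes at most $CB$. ∎

## V. Comparison with Existing Results

The table compares log-covering numbers up to constants. The parameter counts are those obtained from [1, Thms. 1 and 8].

| Class | Inputs | Earlier upper bound | This paper |
|---|---|---|---|
| $\lVert W\rVert_{2,1}\le1$, fixed subspace | $\ell_1$ | $rd\log(1/\varepsilon)$ | Exact order (3) |
| $\lVert W\rVert_{2,1}\le1$, rank $r$ | $\ell_1$ | $r(d+k)\log(1/\varepsilon)$ | Exact order (3) |
| $\lVert W\rVert_{1,\infty}\le1$, rank $r$ | $\ell_1$ | $\min\{d\varepsilon^{-2}\log(2k),\ r(d+k)\log(d/\varepsilon)\}$ [1], [3] | Exact order (4) |
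| Any rank-$r$ class with $\lVert W\rVert_{2\to2}\le S$ | $\ell_2$ | $r(d+k)\log(S/\varepsilon)$ | $r\log\big(N(K,\varepsilon/9)N(K',\varepsilon/9)\big)$ |

The improvement over the minimum of the earlier bounds can be polynomial. In the third row, take $d=\varepsilon^{-2}=\sqrt k$ and $r\le\sqrt k$. The earlier minimum is of order $k\log k$, while the true order is $r\sqrt k\log k$.

The table omits the estimates $\varepsilon^{-2}\log(rd)$ and $\varepsilon^{-2}\log(kd)$ stated for the $(2,1)$ ball in [1, Thm. 4 and Lemma 10] and [3, Lemma 3.4]. With the norm summing over columns, as it does in those papers, these estimates are false. A single nonzero column ranging over the Euclidean unit ball already has entropy at least $r\log2$ at $\varepsilon=1/2$ under a subspace constraint, and at least $k\log2$ under a rank constraint. The underlying result [2, Lemma 4.6] applies to the norm that sums over rows. Formula (3) gives the correct order for the class as stated.

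For Transformers, take $\mathcal D$ to be the standard basis. The conditions on the weight matrices become $\|W\|_{2\to1}\le B$ and $\|W^\top\|_{2\to1}\le B$. The length-independent multi-layer bound of [3] for Euclidean inputs scales with $\|W\|_{1,1}$, whereas Theorem 14 scales with $\sqrt r\,B$. Both operator norms are at most $\|W\|_{1,1}$. They are smaller by a factor $\sqrt s$ for $W=uv^\top$ when $u$ and $v$ each have $s$ nonzero entries of equal magnitude.

The rank-based bound of [4] is of order $\sqrt{Lrd\log(nT)/n}$, up to further logarithms. The dictionary bound in Theorem 14 involves neither $T$ nor $\log n$, and depends on $d$ only through $B$ and $D$. Like the bounds of [2], [3], it is exponential in the depth, which the bound of [4] is not. We do not claim that it is optimal for the Transformer class itself.

## VI. Conclusion

With Euclidean outputs, an unknown $r$-dimensional subspace costs $O(r)$ output vectors at the target precision. This determines the metric entropy of low-rank mixed-norm balls, and it allows rank and norm constraints to be used together in sequence-length-independent bounds. With $\ell_\infty$ outputs, the cost can be exponential in $r$. We leave open the optimal cost for $\ell_p$ outputs with $p\ne2,\infty$.

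## Appendix A. Proof of Theorem 1

Put $\gamma=1/a-1/2\in[0,1/2]$. For integers $1\le s\le r$, we prove

$$
\log N(P_VB_a^k,3s^{-\gamma})\le5s\log(er/s), \tag{6}
$$

$$
h_r(s^{-\gamma}/5)\ge\tfrac1{10}\,s\log(er/s). \tag{7}
$$

*Proof of (6).* Let $c_i=\|P_Ve_i\|_2^2$, so that $c_i\le1$ and $\sum_ic_i\le2r$. Coordinates with $c_i=0$ may be discarded.

First take $x\in B_1^k$. Round the numbers $sc_ix_i$ independently and without bias to adjacent integers $n_i$, and put $\hat x_i=n_i/(sc_i)$. Then $\operatorname{Var}(n_i)\le sc_i|x_i|$ and $\mathbb E|n_i|=sc_i|x_i|$. Consequently,

$$
\mathbb E\|P_V(\hat x-x)\|_2^2=\sum_ic_i\operatorname{Var}(\hat x_i)\le\frac1s,
\qquad
\mathbb E\sum_i\frac{|n_i|}{c_i}\le s .
$$

By Markov's inequality, some outcome satisfies both $\|P_V(\hat x-x)\|_2\le2s^{-1/2}$ and $\sum_i|n_i|/c_i\le2s$.

Let $\lambda=\log(er/s)\ge1$. For $0<c\le1$ we have $e^{-\lambda/c}\le ce^{-\lambda}$. The number of integer vectors with $\sum_i|n_i|/c_i\le2s$ is therefore at most

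$$
e^{2\lambda s}\prod_i\Big(1+2\sum_{j\ge1}e^{-\lambda j/c_i}\Big)
\le e^{2\lambda s}\prod_i(1+4c_ie^{-\lambda})
\le e^{2\lambda s+8s/e}\le e^{5\lambda s}.
$$

Thus $P_VB_1^k$ has a $2s^{-1/2}$-cover of log-size at most $5\lambda s$, with centres in $V$.

For general $a$, split the coordinates of $x\in B_a^k$ at magnitude $s^{-1/a}$. The small coordinates have $\ell_2$ norm at most $s^{-\gamma}$, and the large ones have $\ell_1$ norm at most $s^{1/2-\gamma}$. Scaling the preceding cover by $s^{1/2-\gamma}$ proves (6).

*Proof of (7).* Take $s$ disjoint blocks of $\lfloor r/s\rfloor$ coordinates. Consider the vectors with exactly one nonzero entry, equal to $\pm s^{-1/a}$, in each block. They lie in $B_a^r$ and correspond to words of length $s$ over an alphabet of size $Q=2\lfloor r/s\rfloor$.

A Hamming ball of radius $s/8$ contains at most $2^{0.55s}Q^{s/8}\le Q^{3s/4}$ words. There are therefore at least $Q^{s/4}$ words at mutual Hamming distance at least $s/8$. The corresponding vectors are at Euclidean distance at least $s^{-\gamma}/2$. Since $\log Q\ge0.4\log(er/s)$, inequality (7) follows from (F2).

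*Completion of the proof.* If $\delta>1/5$, one ball of radius $50\delta$ suffices. Otherwise, let $s$ be the largest integer in $[1,r]$ with $s^{-\gamma}\ge5\delta$.

If $s<r$, then $3s^{-\gamma}\le3\sqrt2\,(s+1)^{-\gamma}<22\delta$. The theorem follows from (6) and (7).

If $s=r$, put $t=r^{-\gamma}/\delta\ge5$. Refine each ball in (6) inside $V$ using (F1). This gives

$$
\log N(P_VB_a^k,\delta)\le5r+2r\log(1+6t)\le8r\log t .
$$

Finally, $B_a^r\supset r^{-\gamma}B_2^r$, so $h_r(\delta)\ge r\log t$. ∎

## Appendix B. Proof of Corollary 9

The expressions in (3) and (4) change by at most a constant factor when $\varepsilon$ is multiplied by a constant. By (2) and Theorem 8, it suffices to evaluate $G_{k,d}(\varepsilon)$ for small $\varepsilon$.

For $(a,b)=(2,1)$, we have

$$
\log|T_d|=\log\binom{d+\lfloor1/\varepsilon\rfloor}{d}\asymp\phi(d,1/\varepsilon).
$$

By (F1), $k\log_+(t/\varepsilon)\le h_k(\varepsilon/t)\le k\log(1+2t/\varepsilon)$. Concavity bounds the maximum in $G_{k,d}$ by $kd\log(1+2/(d\varepsilon))$. Taking $s=\min\{d,\lfloor1/(2\varepsilon)\rfloor\}$ coordinates of $t$ equal to $1/s$ gives a lower bound of the same order. Hence

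$$
G_{k,d}(\varepsilon)\asymp kd\log\Big(1+\frac1{d\varepsilon}\Big)+\frac{\log(1+d\varepsilon)}\varepsilon .
$$

Apply this to the shapes $r\times d$ and $k\times r$. Since $r\le d$, the second term for the shape $k\times r$ is absorbed, and (3) follows.

For $(a,b)=(1,\infty)$, we have

$$
G_{k,d}(\varepsilon)=d\log(1+\lfloor1/\varepsilon\rfloor)+d\,h_k(\varepsilon).
$$

Schütt's theorem [16], in covering number form, states that $\log N(B_1^k,\varepsilon)\asymp\phi(k,\varepsilon^{-2})$ for $\varepsilon$ below a universal constant. Since $\phi(k,\varepsilon^{-2})\ge\log(1+\varepsilon^{-2})$, we obtain $G_{k,d}(\varepsilon)\asymp d\,\phi(k,\varepsilon^{-2})$. This proves (4). ∎
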